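\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\title{When do historical decompositions\\ have nonparametric causal meaning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A historical decomposition adds up impulse responses to measure what a sequence of shocks did to an outcome. We ask how accurate it can be in a direct potential outcome system with a trending outcome. The answer depends on one identified number $\lambda$, which measures the cumulative response of volatility to the shocks. Among all systems compatible with the data, the smallest mean square error at date $t$ is asymptotically $(\lambda/4)\log t$, and the smallest average error over $T$ dates is asymptotically $(\lambda/\pi)\log T$. Bounded error is possible if and only if $\lambda=0$. Hence the hypothesis that counterfactual histories are cointegrated has exactly two testable implications: the long-run responses of the mean and of the variance must vanish. Effects on skewness and all higher moments are irrelevant.
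\end{abstract}

\section{Introduction}

This paper studies the causal effect of an entire history of shocks. We work in the direct potential outcome system of \citet{RS}. A single economy receives randomized assignments $W_1,W_2,\ldots$, and $Y_t(w_{1:t})$ is the outcome it would reach along the path $w_{1:t}$. The potential outcomes are random, have no prescribed functional form, and cannot depend on future assignments. Rambachan and Shephard define a dynamic causal effect as a contrast between any two paths. They then show that impulse responses identify conditional averages of contrasts between paths that differ at \emph{one} date.

Many empirical questions concern paths that differ at \emph{every} date. How much of today's output is due to the monetary shocks of the last forty years? Would output have followed the same trend had those shocks been different? The usual answer is a historical decomposition, which sums the impulse responses to the realized shocks. In a linear model this sum is the causal effect. In general it need not be, because the data do not reveal the joint law of potential outcomes. We ask whether it \emph{can} be. Is there any system that reproduces the data and in which the historical decomposition is accurate? If there is none, how large is the unavoidable error?

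First, we show that the data can rule out accuracy. Suppose $Y_t$ has stationary increments. Let $\sigma^2$ be the variance of the trend innovation that is not predicted by the assignment. Let $b^2$ be the mean square of the cumulative impulse response of that innovation's square, and put $\lambda=b^2/\sigma^2$. In every compatible system, the mean square error of the historical decomposition is asymptotically at least $(\lambda/4)\log t$ at date $t$. Its average over $T$ dates is asymptotically at least $(\lambda/\pi)\log T$. A shock that changes volatility for a single period must therefore drive counterfactual histories apart, even if its impulse response on the level is zero at every horizon and in every state.

Second, we show that both constants are sharp. Since $1/\pi>1/4$, the best cases for the separate dates cannot hold together. When $\lambda=0$, our construction has bounded error, however the assignments change the shape of the outcome distribution.

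Finally, we characterize long-run neutrality. In the linear model of \citet{BQ}, a zero long-run response means that output paths under different shock histories are cointegrated. Without linearity, cointegration is compatible with the data if and only if the long-run responses of both the mean and the variance are zero.

These results connect three literatures. \citet{KPM} and \citet{CS} extend the nonparametric interpretation of impulse responses. Their identification results concern averages of causal effects, which do not depend on how potential outcomes are coupled across paths. Historical and variance decompositions have been studied in linear models without invertibility \citep{PMW}, and as predictive or model-based objects in nonlinear models \citep{LN,Wong,GL}. Closest to our estimand is the counterfactual explainability of \citet{GZ}, of which our causal variance is the unnormalized version. They note that it is only partially identified, and identify it by assuming comonotonicity. With one treatment date, the comonotone coupling gives the classical lower bound on the variance of a treatment effect \citep{HSC}. That argument does not extend to our problem, where a single coupling must reproduce the law of the whole outcome path without anticipating assignments.

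The second literature is strong approximation \citep{KMT,BLW,LW}, which couples partial sums to a Brownian motion. Those theorems do not make the Brownian motion independent of the assignments, nor the coupling non-anticipating. We need both, so our problem is a form of causal optimal transport \citep{BBLZ}. Our construction borrows stochastic localization \citep{Eldan}, in its filtering form \citep{EM}; \citet{EMZ} use related embeddings to prove central limit theorems. The third is planar random matching, where a logarithm with a sharp constant also arises from a two-dimensional energy \citep{AKT,AST}. We know of no earlier rate, or constant, for the problem studied here.

\paragraph{Notation:} $\|\cdot\|_p$ is the $L^p$ norm of a random variable and $\|\cdot\|=\|\cdot\|_2$. Norms in $\ell^2$ and $L^2(0,\infty)$ are written $|\cdot|$. Constants $C$ and the terms $O(\cdot)$, $o(\cdot)$ may depend on the law of the observables, but not on the potential outcome system.

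\section{The Direct Potential Outcome System and Historical Decompositions}

\subsection{Compatible Systems}

The researcher knows the law of a strictly stationary process $\{W_t,X_t\}_{t\in\mathbb{Z}}$ of finite-dimensional assignments and outcomes. One coordinate of $X_t$ is a square integrable growth rate $\Delta Y_t$ with mean $\mu$. Interest lies in the level $Y_t:=\sum_{s=1}^t\Delta Y_s$. Let $\cF_t$ be generated by the observables through date $t$, and let $\cH_t:=\cF_{t-1}\vee\sigma(W_t)$.

\begin{assumption}[Shocks]\label{a:shock}
$W_t$ is independent of $\cF_{t-1}$.
\end{assumption}

\begin{definition}[Compatible system]
A \textbf{compatible system} consists of a random element $U$ and measurable potential outcomes $X_t(w_{1:t})=f_t(w_{1:t},U)$, $t\ge1$, such that:
\begin{enumerate}
\item[i.] $U$ includes the history through date $0$ and is independent of $\{W_t\}_{t\ge1}$.
\item[ii.] That history, followed by $\{W_t,X_t(W_{1:t})\}_{t\ge1}$, has the law of the observables.
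\end{enumerate}
The class of compatible systems is $\cS$.
\end{definition}

\noindent These are the randomized direct potential outcome systems of \citet{RS} that reproduce the data; their overlap condition is not needed. The element $U$ holds everything the assignments do not cause, including unobserved shocks. As in their framework, no invertibility condition is imposed on it.

\subsection{Causal Contributions and Their Predictive Counterparts}

Let $\{W'_t\}_{t\ge1}$ be a copy of the assignments, independent of everything else.

\begin{definition}
The \textbf{causal contribution} of the assignments and its \textbf{causal variance} are
\begin{align*}
CC_t&:=\E[Y_t(W_{1:t})-Y_t(W'_{1:t})\mid U,W_{1:t}]=Y_t-\E[Y_t\mid U],\\
CV_t&:=\E[CC_t^2]=\tfrac12\E\big[\{Y_t(W_{1:t})-Y_t(W'_{1:t})\}^2\big].
\end{align*}
\end{definition}

\noindent Thus $CC_t$ compares what happened with what would have happened, in the same economy, on average over other shock histories.

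For a random variable $Z$, write $\Pi_sZ:=\E[Z\mid\cH_s]-\E[Z\mid\cF_{s-1}]$. Then $\Pi_sY_t$ is the generalized impulse response to the realized shock $W_s$ \citep{KPP}. It is also the filtered treatment effect of $W_s$ relative to a fresh draw.

\begin{definition}
The \textbf{historical decomposition}, the \textbf{variance decomposition} and the \textbf{attribution error} are
\[
HD_t:=\sum_{s=1}^t\Pi_sY_t,\qquad VD_t:=\E[HD_t^2],\qquad \cE_t:=\E[(CC_t-HD_t)^2].
\]
\end{definition}

\noindent The first two are identified. The third varies over $\cS$.

\subsection{Long-Run Responses}

We extract the trend as in \citet{Gordin} and \citet{BN}. Define
\[
c_t:=\sum_{h\ge1}(\E[\Delta Y_{t+h}\mid\cF_t]-\mu),\qquad D_t:=\Delta Y_t-\mu+c_t-c_{t-1}.
\]
The trend innovation $D_t$ is a martingale difference. Split it into $\alpha_t:=\E[D_t\mid\cH_t]$ and $e_t:=D_t-\alpha_t$, and let $\sigma^2:=\E[e_t^2]$. Also define
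\[
\gamma_t:=\sum_{h\ge1}(\E[e_{t+h}^2\mid\cF_t]-\sigma^2),\qquad \kappa_t:=\E[e_t^3+3e_t\gamma_t\mid\cH_t].
\]

\begin{assumption}[Weak dependence]\label{a:dep}\leavevmode
\begin{enumerate}
\item[i.] The series for $c_t$ converges in $L^2$, $\sigma^2>0$, $\E[e_t^8]<\infty$, and the series for $\gamma_t$ converges in $L^4$.
\item[ii.] $\gamma_t$ is bounded below by a constant, and $\Var(\sum_{t=1}^n\kappa_t)=O(n^{2-\delta})$ for some $\delta\in(0,1]$.
\end{enumerate}
\end{assumption}

\noindent Both assumptions are maintained throughout, although the lower bounds do not use Assumption \ref{a:dep}(ii). The long-run responses of the mean and of the variance are
\[
\alpha_t=\lim_{h\to\infty}\Pi_tY_{t+h},\qquad \zeta_t:=\sum_{h\ge0}\Pi_te_{t+h}^2=\Pi_t(e_t^2+\gamma_t).
\]
Both may depend on the state of the economy. We summarize them by
\[
a^2:=\E[\alpha_t^2],\qquad b^2:=\E[\zeta_t^2],\qquad \lambda:=b^2/\sigma^2.
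\]

\subsection{Examples from Macroeconomics and Finance}

\begin{example}[Structural moving average]
Let $X_t=\Delta Y_t$ and $\Delta Y_t(w_{1:t})=\sum_{l\ge0}\theta_lw_{t-l}+\Delta Y_t^*$. Here $Y^*$ is independent of, and unaffected by, all assignments, and $w_s=W_s$ for $s\le0$. Then $CC_t=HD_t$, so $\cE_t=0$. $\blacktriangle$
\end{example}

\begin{example}[Nonparametric Markov economy]
Let $S_t$ be a stationary, $\cF_t$-measurable state such that the law of $(W_{t+1},X_{t+1},S_{t+1})$ given $\cF_t$ depends only on $S_t$. Suppose $S_t$ is uniformly ergodic and $\E[\Delta Y_{t+1}^8\mid S_t]$ is bounded. Then the series for $c_t$ and $\gamma_t$ converge uniformly to bounded functions of $S_t$, and $\kappa_t$ has geometrically decaying autocovariances. Assumption \ref{a:dep} holds whenever $\sigma^2>0$. $\blacktriangle$
\end{example}

\begin{example}[Uncertainty shocks]\label{ex:garch}
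Let $X_t=\Delta Y_t=s_t\epsilon_t$, where the $\epsilon_t$ are i.i.d.\ standard normal and independent of the assignments, and
\[
s_t^2=\varphi(W_t)+\phi_1(\Delta Y_{t-1})^2+\phi_2s_{t-1}^2.
\]
Suppose $\varphi>0$, $\phi_1,\phi_2\ge0$, $\phi:=\phi_1+\phi_2<1$ and $\E[\Delta Y_t^8]<\infty$. Then $\gamma_t=(\E[s_{t+1}^2\mid\cF_t]-\sigma^2)/(1-\phi)$ and $\kappa_t=0$, so Assumption \ref{a:dep} holds. Every impulse response of the level is zero, so $HD_t=0$. However,
\[
\lambda=\frac{\Var(\varphi(W_t))}{(1-\phi)\,\E[\varphi(W_t)]}.\qquad\blacktriangle
\]
\end{example}

\section{Causal Interpretation of Historical Decompositions}

In this section, we determine the range of the attribution error over compatible systems. Table \ref{tab} collects the results of this section and the next.

\begin{table}[htbp]
\centering
\caption{Sharp asymptotic values over all compatible systems. The third row assumes that $W_t$ is not constant.}\label{tab}
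\medskip
\begin{tabular}{l||l|l}
\textbf{Name}&\textbf{Causal object}&\textbf{Identified value}\\\hline\hline
Best case, one date&$\inf_\cS\cE_t$&$\{\lambda/4+o(1)\}\log t$\\[3pt]
Best case, all dates&$\inf_\cS T^{-1}\sum_{t\le T}\cE_t$&$\{\lambda/\pi+o(1)\}\log T$\\[3pt]
Worst case&$\sup_\cS\cE_t$&$\{\sigma^2+o(1)\}\,t$\\[3pt]
Bounded error&$\sup_t\cE_t<\infty$&possible iff $b=0$\\[3pt]
Long-run neutrality&$\sup_tCV_t<\infty$&possible iff $a=b=0$
\end{tabular}
\end{table}

\subsection{Lower Bounds}

The attribution error is also the amount by which the variance decomposition understates the causal variance.

\begin{theorem}\label{t:dec}
In every compatible system, $CV_t=VD_t+\cE_t$. Moreover, $VD_t^{1/2}=a\sqrt t+O(1)$.
\end{theorem}

Our first main result is that this gap must diverge when the assignments have a cumulative effect on volatility.

\begin{theorem}\label{t:low}
As $t,T\to\infty$,
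\[
\inf_\cS\cE_t\ge\Big\{\frac\lambda4-o(1)\Big\}\log t,\qquad
\inf_\cS\frac1T\sum_{t=1}^T\cE_t\ge\Big\{\frac\lambda\pi-o(1)\Big\}\log T.
\]
\end{theorem}

\noindent The reason is that $\E[Y_t\mid U]$ is fixed before any assignment is drawn. Observing $W_s$ cannot change the researcher's uncertainty about it. Observing $W_s$ does change her uncertainty about the trend, by $\zeta_s$ at long horizons. The two cannot stay close, and the discrepancies from successive dates accumulate.

The theorem also restricts the effects of single shocks. By the Efron--Stein inequality,
\[
\tfrac12\sum_{s=1}^t\E\big[\{Y_t(W_{1:t})-Y_t(W_{1:s-1},W'_s,W_{s+1:t})\}^2\big]\ge CV_t.
\]
In Example \ref{ex:garch} with $\lambda>0$, this sum of squared impulse causal effects diverges in every compatible system, although all filtered treatment effects on the level are zero.

\subsection{Sharpness}

\begin{theorem}\label{t:up}
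There is a constant $C$ with the following properties.
\begin{enumerate}
\item[i.] \underline{One date}: For each $t\ge2$, some compatible system has $\big|\cE_t^{1/2}-(\frac\lambda4\log t)^{1/2}\big|\le C$.
\item[ii.] \underline{All dates}: A single compatible system has $\big|\cE_t^{1/2}-(\frac\lambda\pi\log t)^{1/2}\big|\le C$ for all $t\ge1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:hd}
The historical decomposition has bounded mean square error in some compatible system if and only if $b=0$. If $b>0$, then $\cE_t\to\infty$ uniformly over compatible systems.
\end{corollary}

\noindent The system in Theorem \ref{t:up} carries a Brownian plan for its own future trend. At each date it replaces the next planned increment by one with the law required by the data. It then revises the rest of the plan, keeping it exactly Brownian, so that distant levels barely move. The revision at horizon $h$ has three parts. A variance term of size $h^{-1/2}$ produces the logarithm. A skewness term has size $h^{-1}$, and its sum over dates is, up to a bounded error, unaffected by the assignments. All else is of size $h^{-3/2}$ and is summable.

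\begin{remark}[The role of non-anticipation]
Take $\phi_1=\phi_2=0$ in Example \ref{ex:garch}, with $b>0$. Holding the $\epsilon_t$ fixed across paths gives $\cE_t$ of order $t$. Running one Brownian motion on the clock $\sum_{s\le t}\varphi(w_s)$ gives order $\sqrt t$. Theorem \ref{t:up} gives order $\log t$. The comonotone coupling $Y_t(w_{1:t})=\{\sum_{s\le t}\varphi(w_s)\}^{1/2}Z$, with $Z$ standard normal, would give $\cE_t\le\lambda$. By Theorem \ref{t:low}, for large $t$ it cannot be completed to a path unless earlier outcomes anticipate later assignments. The cross-sectional bound misses the divergence altogether.
\end{remark}

\begin{remark}[Where $\pi$ comes from]
The following heuristic motivates the proofs but is not used in them. Suppose a small variance impulse $\zeta$ at date $0$ moves a Brownian path $B$ by $\zeta\int k(h,y)\,dB(y)$ at horizon $h$. Matching covariances makes $(k(h,y),k(y,h))$ a unit flow out of the origin of the plane. The cost $\iint k^2$ is half the energy of this flow. Non-anticipation confines the flow to a quadrant, where the cheapest flow is radial:
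\begin{equation}\label{e:p}
k(h,y)=p_h(y):=\frac2\pi\,\frac{h}{h^2+y^2},\qquad\int_0^\infty p_h(y)^2dy=\frac1{\pi h}.
\end{equation}
\end{remark}

\section{Causal Interpretation of Long-Run Restrictions}

\subsection{Long-Run Neutrality}

Call the assignments \emph{long-run neutral} in a system if $\sup_tCV_t<\infty$. The outcome paths generated by two independent shock histories then share a stochastic trend. Theorems \ref{t:dec}--\ref{t:up} give the complete testable content of this hypothesis.

\begin{corollary}\label{c:neutral}
The assignments are long-run neutral in some compatible system if and only if $a=b=0$. If $a>0$, then $\inf_\cS CV_t\sim a^2t$. If $a=0<b$, then $\inf_\cS CV_t\sim(\lambda/4)\log t$.
\end{corollary}

\noindent There are thus only three possible minimal rates of divergence: linear, logarithmic and none. A shock that temporarily raises the variance of permanent innovations, as in \citet{Bloom}, cannot be neutral. Conversely, once $a=b=0$, no further feature of a law satisfying our assumptions can refute neutrality.

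\subsection{Recursive Systems and the Worst Case}

Corollaries \ref{c:hd} and \ref{c:neutral} say when accuracy and neutrality are possible. They do not say that either holds. To see what else can happen, call a system \emph{recursive} if $X_t(w_{1:t})$ is a function of $w_t$, the history along the same path, and a disturbance $U_t$. Here the $U_t$ are independent of each other and of the initial history. The structural equation systems of \citet{CS} have this form. Let $\nu_t(w)$ be the law of $e_t$ given $\cF_{t-1}$ and $W_t=w$. Let $d^2$ be the expected squared $2$-Wasserstein distance between $\nu_t(W_t)$ and $\nu_t(W'_t)$.

\begin{theorem}\label{t:rec}\leavevmode
\begin{enumerate}
\item[i.] In every recursive compatible system, $\cE_t^{1/2}\ge d\sqrt{t/8}-C$.
\item[ii.] In every compatible system, $\cE_t^{1/2}\le\sigma\sqrt t+C$. If $W_t$ is not constant, some recursive compatible system has $\cE_t^{1/2}\ge\sigma\sqrt t-C$ for all $t$.
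\end{enumerate}
\end{theorem}

\noindent In a recursive system, any effect on the distribution of $e_t$ forces linear divergence. The systems of Theorem \ref{t:up} avoid this because their outcomes respond to news about later unobserved disturbances. A framework that does not assume invertibility has to allow such foresight. Finally, mixing systems through a coin included in $U$ shows that the identified set for $CV_t$ is an interval. For non-constant assignments, its endpoints are $VD_t+\{\lambda/4+o(1)\}\log t$ and $VD_t+\{\sigma^2+o(1)\}t$.

\section{Conclusion}

Randomization gives each impulse response a causal meaning, but it does not give one to their sum as the effect of the realized history. We found the smallest error of that sum allowed by the data. It is bounded when the shocks have no cumulative effect on volatility. Otherwise it is logarithmic, with constant $\lambda/4$ for one date and $\lambda/\pi$ for the whole history. A researcher who reads a long-run restriction as a statement about counterfactual paths therefore has one more impulse response to check, that of the variance.

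\appendix
\section{Proofs of Results for Decompositions and Lower Bounds}

Throughout, write $N_t:=\sum_{s=1}^te_s$ and $R_t:=N_t-\E[N_t\mid U]$. Since $W_s$ is independent of $(U,W_{1:s-1})$, which determines $\cF_{s-1}$, for $s\ge1$ we have
\begin{equation}\label{e:key}
\E[\Pi_sZ\mid U,W_{1:s-1}]=0\quad\text{for every integrable }Z.
\end{equation}

\subsection{Proof of Theorem \ref{t:dec}}

The $\Pi_s$ are mutually orthogonal projections on $L^2$, so $\E[HD_tY_t]=VD_t$. By \eqref{e:key}, $\E[HD_t\mid U]=0$. Hence $\E[HD_t\,CC_t]=VD_t$, which gives $CV_t=VD_t+\cE_t$.

Next, $Y_t=\mu t+c_0+\sum_{s=1}^tD_s-c_t$, so $HD_t=\sum_{s=1}^t\alpha_s-\sum_{s=1}^t\Pi_sc_t$. The first sum has norm $a\sqrt t$ and the second has norm at most $\|c_0\|$. $\Box$

\medskip
The same formulas give $Y_t-HD_t=\mu t+c_0+N_t-(c_t-\sum_{s=1}^t\Pi_sc_t)$. Subtracting the conditional mean given $U$ yields
\begin{equation}\label{e:red}
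\big|\cE_t^{1/2}-\|R_t\|\big|\le\|c_0\|.
\end{equation}
It therefore suffices to prove the remaining theorems with $\|R_t\|^2$ in place of $\cE_t$. In the proofs of Theorems \ref{t:low} and \ref{t:up} we rescale $Y$ so that $\sigma=1$ and $\lambda=b^2$.

\subsection{Proof of Theorem \ref{t:low}}

Assume $b>0$. Fix a large $n$ and let $z_s:=\Pi_s(\zeta_s1\{|\zeta_s|\le n\})$. This is a bounded stationary martingale difference. Put $\omega:=\E[z_s\zeta_s]$ and $\varsigma:=\|z_s\|$. Both $\omega$ and $\varsigma^2$ tend to $b^2$ as $n\to\infty$, so we may take them to be positive. Constants in this proof may depend on $n$.

\paragraph{Step 1: an identity.} Let $N_{s,t}:=N_t-N_{s-1}$. For $1\le s\le t$, the variable $N_{s,t}-R_t=\E[N_t\mid U]-N_{s-1}$ is a function of $(U,W_{1:s-1})$. By \eqref{e:key}, $\E[z_s(N_{s,t}-R_t)(N_{s,u}-R_u)]=0$ for $t,u\ge s$. Since $\E[e_v\mid\cH_v]=0$, this rearranges to
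\begin{equation}\label{e:id}
\E[z_s(R_tN_{s,u}+R_uN_{s,t}-R_tR_u)]=\sum_{v=s}^{t\wedge u}\E[z_se_v^2].
\end{equation}
The right side is identified. As $t\wedge u-s\to\infty$ it tends to $\E[z_s(e_s^2+\gamma_s)]=\omega$.

\paragraph{Step 2: quadratic forms.} Let $\rho_m:=\|\E[e_m^2\mid\cF_0]-1\|$, which tends to zero. We claim that for finitely supported deterministic $f$ and every $m\ge1$,
\begin{equation}\label{e:qf}
\Big\|\sum_{s\le v}f(s,v)z_se_v\Big\|\le(\varsigma^2+C\rho_m)^{1/2}\Big(\sum_{s,v}f(s,v)^2\Big)^{1/2}+Cm\Big(\sum_s\max_vf(s,v)^2\Big)^{1/2}.
\end{equation}
Write the sum as $\sum_ve_vx_v+\sum_ve_vy_v$, where $x_v:=\sum_{s\le v-m}f(s,v)z_s$ and $y_v$ holds the terms with $v-m<s\le v$. Both coefficients are $\cH_v$-measurable, so each sum has orthogonal terms. As $x_v$ is $\cF_{v-m}$-measurable, Burkholder's inequality gives
\[
\E[e_v^2x_v^2]\le\|x_v\|^2+\rho_m\|x_v\|_4^2\le(\varsigma^2+C\rho_m)\sum_sf(s,v)^2.
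\]
Also $y_v^2\le Cm\sum_{v-m<s\le v}f(s,v)^2$, and each $s$ occurs for $m$ values of $v$. Summing over $v$ proves \eqref{e:qf}.

\paragraph{Step 3: one date.} Let $\ell:=\lceil(\log t)^4\rceil$. Set $u=t$ in \eqref{e:id}, divide by $t-s$ and sum over $1\le s\le t-\ell$:
\[
\{\omega+o(1)\}\log t=2\E[R_t\Lambda]-\E[R_t^2\Xi],\qquad \Lambda:=\sum_s\frac{z_sN_{s,t}}{t-s},\quad\Xi:=\sum_s\frac{z_s}{t-s}.
\]
By \eqref{e:qf} with $m=\lceil\ell^{1/4}\rceil$, $\|\Lambda\|^2\le\{\varsigma^2+o(1)\}\log t$. By Azuma's inequality, $|\Xi|\le1/\log t$ outside an event of probability at most $2\exp(-(\log t)^2/C)$. That event contributes $o(1)$ to $\E[R_t^2\Xi]$, since $\|R_t\|_4\le2\|N_t\|_4\le Ct$ and $|\Xi|\le Ct$. Thus $x:=\|R_t\|^2/\log t$ satisfies
\[
\omega-o(1)\le2\{\varsigma+o(1)\}\sqrt x+o(1)\,x.
\]
So $x\ge\omega^2/(4\varsigma^2)-o(1)$, uniformly over $\cS$. Letting $n\to\infty$ proves the first bound.

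\paragraph{Step 4: all dates.} Let $\ell:=\lceil(\log T)^4\rceil$ and $L:=\lfloor T/\log T\rfloor$. With $p_i$ as in \eqref{e:p}, define the symmetric weights
\[
q(i,j):=-p_i'(j)=\frac4\pi\frac{ij}{(i^2+j^2)^2}\quad\text{for integers }\ell\le i,j\le L,
\]
and $q:=0$ otherwise. The logarithmic derivative of $-p_i'(y)$ is at most $3/y$ in absolute value. Hence each nonzero $q(i,j)$ is within a factor $e^{\pm3/\ell}$ of $p_i(j)-p_i(j+1)$. Telescoping gives
\begin{equation}\label{e:q}
\sum_{i,j}q(i,j)=\Big\{\frac2\pi+o(1)\Big\}\log T,\qquad 0\le\sum_{j'\ge j}q(i,j')\le e^{3/\ell}p_i(j)\quad(j\ge0).
\end{equation}
Multiply \eqref{e:id} by $q(t-s,u-s)$ and sum over $1\le s\le T-L$ and all $t,u$. By symmetry,
\begin{equation}\label{e:sum}
\Big\{\frac{2\omega}\pi+o(1)\Big\}T\log T=2\sum_{t\le T}\E[R_t\Lambda_t]-\sum_{t,u\le T}\E[R_tR_u\Xi_{tu}],
\end{equation}
where $\Lambda_t:=\sum_{s,u}q(t-s,u-s)z_sN_{s,u}$ and $\Xi_{tu}:=\sum_sq(t-s,u-s)z_s$.

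The variable $\Lambda_t$ has the form in \eqref{e:qf}. By \eqref{e:q}, its coefficients satisfy $0\le f(s,v)\le e^{3/\ell}p_{t-s}(v-s)$, and they vanish unless $\ell\le t-s\le L$. We have $p_i\le1/i$ and $\sum_{j\ge0}p_i(j)^2\le1/(\pi i)+i^{-2}$. Taking $m=\lceil\ell^{1/4}\rceil$ gives $\|\Lambda_t\|^2\le\{\varsigma^2/\pi+o(1)\}\log T$, uniformly in $t$.

Since $q(i,j)\le(i\vee j)^{-2}$, the squared coefficients of $\Xi_{tu}$ sum to at most $C(\ell+|t-u|)^{-3}$. By Azuma's inequality,
\[
|\Xi_{tu}|\le(\log T)(\ell+|t-u|)^{-3/2}\quad\text{for all }t,u\le T,
\]
outside an event of probability at most $2T^2\exp(-(\log T)^2/C)$. As in Step 3, that event contributes $o(1)$ to \eqref{e:sum}. Off it, the symmetric matrix $(\Xi_{tu})$ has absolute row sums, and hence operator norm, at most $C/\log T$.

Let $x:=\sum_{t\le T}\|R_t\|^2/(T\log T)$. Cauchy--Schwarz in \eqref{e:sum} gives
\[
2\omega/\pi-o(1)\le2\{\varsigma/\sqrt\pi+o(1)\}\sqrt x+o(1)\,x.
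\]
So $x\ge\omega^2/(\pi\varsigma^2)-o(1)$, uniformly over $\cS$. Let $n\to\infty$. $\Box$

\section{Proofs of Results for Sharpness}

We use two lemmas. The first absorbs a random jump into a Brownian motion. The second supplies a rotation that makes the leading cost of doing so optimal. All Brownian motions are standard.

\subsection{Absorbing a Jump}

For a Brownian motion $\beta$ and $h>0$, let $l_h(y):=h/\{2(h\vee y)^2\}$ and
\[
L_h(\beta):=h\int_h^\infty\frac{\beta(m)}{m^3}dm=\int_0^\infty l_h\,d\beta,\qquad Q_h(\beta):=\frac h2\int_h^\infty\frac{\beta(m)^2-m}{m^4}dm.
\]
Minkowski's inequality, applied to $Q_h$ and to its derivative in $h$, gives for each $p<\infty$
\begin{equation}\label{e:Q}
\|Q_h\|_p\le C_p/h,\qquad\|Q_{h+m}-Q_h\|_p\le C_p\min(1/h,\,m/h^2).
\end{equation}

\begin{lemma}\label{l:abs}
Let $\xi$ have law $\nu$ with mean zero, variance $v$, third moment $\kappa$ and $\eta:=\|\xi\|_8<\infty$. Let $B$ be an independent Brownian motion. There is a map $\Phi$, jointly measurable in $\nu$ and the path, such that $\beta:=\Phi_\nu(\xi+B(\cdot))$ is a Brownian motion and, with an absolute constant $C$,
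\[
\|\xi+B(h)-\beta(h)-vL_h(\beta)-\kappa Q_h(\beta)\|\le C\eta^4h^{-3/2}\qquad(h>0).
\]
\end{lemma}

\begin{proof}
Let $\theta_r:=r\{\xi+B(1/r)\}$. By time inversion, this is $r\xi$ plus an independent Brownian motion. Let $m_n(r):=\E[\xi^n\mid\theta_{r'},r'\le r]$. This is the $n$th moment of the law proportional to $e^{x\theta_r-x^2r/2}\nu(dx)$. The filtering theorem \citep{FKK} states that $I_r:=\theta_r-\int_0^rm_1$ is a Brownian motion in the filtration of $\theta$, and that
\[
dm_n=(m_{n+1}-m_nm_1)\,dI\qquad(n=1,2,3).
\]
Define $\beta(h):=hI_{1/h}$, which is again a Brownian motion. Then
\begin{equation}\label{e:abs}
\xi+B(h)-\beta(h)=h\int_0^{1/h}m_1(r)\,dr.
\end{equation}

Jensen's inequality gives $\|m_n\|_{8/n}\le\eta^n$. The Burkholder--Davis--Gundy inequality then gives $\|m_1(r)\|_4\le C\eta^2r^{1/2}$ and $\|m_3(r)-\kappa\|\le C\eta^4r^{1/2}$. Hence $\|m_2m_1\|\le C\eta^4r^{1/2}$ and $\|m_1^2\|\le C\eta^4r$. Now apply It\^o's isometry twice:
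\begin{align*}
\|m_2(r)-v-\kappa I_r\|&=\Big\|\int_0^r(m_3-\kappa-m_2m_1)\,dI\Big\|\le C\eta^4r,\\
\Big\|m_1(r)-vI_r-\frac\kappa2(I_r^2-r)\Big\|&=\Big\|\int_0^r(m_2-m_1^2-v-\kappa I)\,dI\Big\|\le C\eta^4r^{3/2}.
\end{align*}
Insert this in \eqref{e:abs} and substitute $r=1/m$.
\end{proof}

\subsection{Rotating the Plan}

For an integer $h\ge1$, let $\one_h\in\ell^2$ be the indicator of $\{1,\ldots,h\}$. Given a bounded antisymmetric operator $A$ on $\ell^2$, put $a_h:=A^\top\one_h$ and $k_h(y):=l_h(y)+a_h(\lceil y\rceil)$.

\begin{lemma}\label{l:rot}
For each $H\in\{1,2,\ldots,\infty\}$ there is such an operator $A=A_H$ for which, with an absolute constant $C$ and all integers $h,m\ge1$:
\begin{enumerate}
\item[i.] $|a_h|\le C(h\wedge H)^{-1/2}$ and $|A^\top a_h|\le C(h\wedge H)^{-3/2}$.
\item[ii.] $|k_{h+m}-k_h|\le Ch^{-1/2}\min(1,m/h)$ if $h\le H$.
\item[iii.] If $H=\infty$, then $|k_h|^2=1/(\pi h)+O(h^{-2})$. If $H<\infty$, then $|k_H|^2=1/(4H)+O(H^{-2})$.
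\end{enumerate}
\end{lemma}

\begin{proof}
As functions of $(h,y)$, both $p_h(y)$ and $l_h(y)$ are homogeneous of degree $-1$ and locally Lipschitz on the closed quadrant minus the origin. They are therefore $O((h+y)^{-1})$, with gradients $O((h+y)^{-2})$. In particular, (ii) holds with $p$ or $l$ in place of $k$.

\emph{The case $H=\infty$.} Let $\psi(h,y):=\int_0^y(p_h-l_h)$, which vanishes on both axes. For $h>0$,
\[
\psi(h,y)=\tfrac2\pi\arctan(y/h)-F(y/h),\qquad F(x):=\begin{cases}x/2,&x\le1,\\1-1/(2x),&x\ge1.\end{cases}
\]
Since $F(x)+F(1/x)=1$, and likewise for $\frac2\pi\arctan$, we have $\psi(h,y)=-\psi(y,h)$. So
\[
A(i,j):=\psi(i,j)-\psi(i-1,j)-\psi(i,j-1)+\psi(i-1,j-1)
\]
is antisymmetric. The gradient bound gives $|A(i,j)|\le C(i+j)^{-2}$ for $j\ge2$, and antisymmetry extends this to $j=1$. Thus $A$ is Hilbert--Schmidt.

Telescoping gives $a_h(j)=\int_{j-1}^j(p_h-l_h)$. Consequently
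\[
|a_h|\le Ch^{-1/2},\qquad|a_h(j)-a_h(j+1)|\le C(h+j)^{-2},\qquad|k_h-p_h|\le Ch^{-3/2}.
\]
The last bound gives (ii) and (iii). Summation by parts gives $A^\top a_h=\sum_j\{a_h(j)-a_h(j+1)\}a_j$, because the boundary term $a_h(J)a_J$ tends to zero as $J\to\infty$. This has norm at most $C\sum_j(h+j)^{-2}j^{-1/2}\le Ch^{-3/2}$, proving (i).

\emph{The case $H<\infty$.} Let $x(j):=-1\{j>H\}\int_{j-1}^jl_H$ and define
\[
A^\top y:=\{\langle\one_H,y\rangle x-\langle x,y\rangle\one_H\}/H.
\]
We have $|x|^2\le1/(12H)$, $\sum_j|x(j)|=1/2$ and $\max_j|x(j)|\le1/(2H)$. So $A$ has operator norm at most $1/H$. Also $|A^\top y|\le H^{-1/2}\min(1,m/H)$ when $y$ is the indicator of $m$ indices. This gives (i) and (ii). Finally $a_H=x$, so $|k_H-(2H)^{-1}1_{(0,H]}|\le CH^{-3/2}$, which gives (iii).
\end{proof}

Let $\beta$ be a Brownian motion with unit increments $\epsilon=(\beta(j)-\beta(j-1))_{j\ge1}$, and let $z\in\mathbb{R}$. Its \emph{rotation by $zA$} is the path $\beta^\sharp$ with unit increments $e^{zA}\epsilon$ and the same Brownian bridges between integers. Since $e^{zA}$ is orthogonal, $\beta^\sharp$ is a Brownian motion. The difference $\beta^\sharp-\beta$ is linear between integers and equals $\langle(e^{zA^\top}-\mathrm{Id})\one_h,\epsilon\rangle$ at an integer $h$. Taylor's formula and Lemma \ref{l:rot}(i) give, for integers $h\ge1$ and $\bar h:=h\wedge H$,
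\begin{equation}\label{e:rot}
\begin{gathered}
\sup_{m\ge h}\|\beta^\sharp(m)-\beta(m)\|\le C|z|\bar h^{-1/2},\qquad
\|L_h(\beta^\sharp)-L_h(\beta)\|\le C|z|\bar h^{-3/2},\\
\|\beta^\sharp(h)-\beta(h)-z\langle a_h,\epsilon\rangle\|\le Cz^2\bar h^{-3/2}.
\end{gathered}
\end{equation}

\subsection{Proof of Theorem \ref{t:up}}

Set $\tau=t$ for part (i) and $\tau=\infty$ for part (ii). No constant below depends on $t$ or $\tau$. Let $g_s\ge0$ be $\gamma_s$ plus a fixed constant. The definitions of $\gamma$ and $\zeta$ give
\begin{equation}\label{e:g}
\E[e_s^2+g_s\mid\cH_s]=1+g_{s-1}+\zeta_s.
\end{equation}
Note that $g_s,\zeta_s\in L^4$ and $\kappa_s\in L^{8/3}$.

\paragraph{Step 1: the system.} Let $U$ consist of the history through date $0$, a standard normal $G_0$, a Brownian motion $B_0$ and uniform variables $U_1,U_2,\ldots$, all independent. We construct $(X_s,G_s,B_s)$ as functions of $(W_{1:s},G_0,B_0,U_{1:s})$ and the initial history, preserving the following property:
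\begin{quote}
The history through $s$ has the law of the observables. Given that history, $G_s$ is standard normal and $B_s$ is an independent Brownian motion.
\end{quote}
Suppose this holds at $s-1$. There are three operations at date $s$.

\emph{Absorb.} Put $\xi_s^-:=\sqrt{g_{s-1}}\,G_{s-1}+B_{s-1}(1)$ and $B_s^-(h):=B_{s-1}(1+h)-B_{s-1}(1)$. Given $\cH_s$, these are independent and $\xi_s^-\sim N(0,1+g_{s-1})$. Apply Lemma \ref{l:abs} with this law to obtain $\beta_s$. It is a Brownian motion independent of $\cH_s$, and it is a function of $(U,W_{1:s-1})$.

\emph{Rotate.} If $s<\tau$, let $\beta_s^\sharp$ be the rotation of $\beta_s$ by $\zeta_sA_{\tau-s}$. Otherwise let $\beta_s^\sharp=\beta_s$. Since $\zeta_s$ is $\cH_s$-measurable, $\beta_s^\sharp$ is also a Brownian motion independent of $\cH_s$.

\emph{Release.} On an auxiliary space, take a copy of the observables, a standard normal $G_s$ and a Brownian motion $B_s$, all independent. Put $\xi_s^+:=e_s+\sqrt{g_s}\,G_s$, and let $\nu$ be its law given $\cH_s$. By Lemma \ref{l:abs}, $\Phi_\nu(\xi_s^++B_s)$ is a Brownian motion independent of $\cH_s$. Its joint law with $W_s$ and the history through $s-1$ is thus the same as that of $\beta_s^\sharp$. On the original space, use $U_s$ to draw $(X_s,G_s,B_s)$ from the auxiliary conditional law given these three objects, with the Brownian motion set to $\beta^\sharp_s$. The draw can be taken jointly measurable in $U_s$ and the conditioning variables \citep[Theorem 6.10]{Kal}. All the variables then have the auxiliary joint law. So the stated property holds at $s$, and $\beta_s^\sharp=\Phi_\nu(\xi_s^++B_s)$ almost surely.

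Running this recursion with an arbitrary path $w_{1:s}$ defines $X_s(w_{1:s})$, using arbitrary values on the null sets where a map is undefined. This is a compatible system.

\paragraph{Step 2: revisions of the plan.} For $u\ge s$, define the plan $P_s(u):=N_s+\sqrt{g_s}\,G_s+B_s(u-s)$. Its revision at horizon $h$ is
\[
K_s(h):=P_s(s+h)-P_{s-1}(s+h)=\{\xi_s^++B_s(h)\}-\{\xi_s^-+B_s^-(h)\}.
\]
Given $\cH_s$, both $\xi_s^+$ and $\xi_s^-$ have mean zero. Their variances differ by $\zeta_s$, by \eqref{e:g}. Their third moments are $\kappa_s$ and $0$. Apply Lemma \ref{l:abs} to each bracket and then \eqref{e:rot}, all conditionally on $\cH_s$. For $s<\tau$ and integers $h\ge1$, this gives
\begin{equation}\label{e:K}
K_s(h)=\zeta_s\int k_h^{(s)}d\beta_s+\kappa_sQ_h(\beta_s^\sharp)+r_{s,h},\qquad\|r_{s,h}\|\le C\{h\wedge(\tau-s)\}^{-3/2},
\end{equation}
where $k^{(s)}$ is the kernel associated with $A_{\tau-s}$. The constant is finite because $\xi_s^\pm\in L^8$ and $g_s,\zeta_s\in L^4$.

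Now $N_t-P_{t-1}(t)=e_t-\xi_t^-$ and $P_{t-1}(t)=P_0(t)+\sum_{s=1}^{t-1}K_s(t-s)$. Hence
\begin{equation}\label{e:N}
\|N_t-P_0(t)-M_t-\Gamma_t\|\le C,
\end{equation}
where
\[
M_t:=\sum_{s=1}^{t-1}\zeta_s\int k_{t-s}^{(s)}d\beta_s,\qquad\Gamma_t:=\sum_{s=1}^{t-1}\kappa_sQ_{t-s}(\beta_s^\sharp).
\]
By \eqref{e:key}, the terms of $M_t$ are martingale differences for the filtration $\sigma(U,W_{1:s})$. In particular $\E[M_t\mid U]=0$. Since $\beta_s$ is independent of $\zeta_s$, Lemma \ref{l:rot}(iii) gives
\begin{equation}\label{e:M}
\|M_t\|^2=b^2\sum_{s=1}^{t-1}|k_{t-s}^{(s)}|^2=\begin{cases}(b^2/4)\log t+O(1),&\tau=t,\\(b^2/\pi)\log t+O(1),&\tau=\infty.\end{cases}
\end{equation}
The variable $P_0(t)$ is a function of $U$. It remains to show that $\Gamma_t$ is within $O(1)$ of a function of $U$.

\paragraph{Step 3: the current plan is close to the original plan.} Let $B^s(m):=B_0(s+m)-B_0(s)$. We claim that
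\begin{equation}\label{e:close}
\|\beta_s^\sharp(m)-B^s(m)\|\le C\log(2+m)\qquad(1\le s<t,\ m\ge1).
\end{equation}
Both processes are Brownian motions, so it suffices to consider integer $m$. By Lemma \ref{l:abs} and \eqref{e:rot}, $\|\beta_s^\sharp(m)-B_s^-(m)\|\le C$. Also
\[
B_s^-(m)=P_{s-1}(s+m)-P_{s-1}(s)=B^s(m)+\sum_{h=1}^{s-1}\{K_{s-h}(h+m)-K_{s-h}(h)\}.
\]
Insert \eqref{e:K}, noting that $h\le\tau-(s-h)$. The $\zeta$ terms are orthogonal. By Lemma \ref{l:rot}(ii), their total second moment is at most $C\sum_h\min(1/h,m^2/h^3)\le C\log(2+m)$. By \eqref{e:Q} and the independence of $\kappa_{s-h}$ and $\beta^\sharp_{s-h}$, the $\kappa$ terms have total norm at most $C\sum_h\min(1/h,m/h^2)\le C\log(2+m)$. The remainders have total norm at most $C\sum_hh^{-3/2}$. This proves \eqref{e:close}.

The difference in \eqref{e:close} has $L^{32}$ norm at most $C\sqrt m$. Interpolating between $L^2$ and $L^{32}$, with weight $1/15$ on the former, bounds its $L^{16}$ norm by $Cm^{19/40}$. Hence $\|\beta_s^\sharp(m)^2-B^s(m)^2\|_8\le Cm^{39/40}$, and so $\|Q_h(\beta_s^\sharp)-Q_h(B^s)\|_8\le Ch^{-1-1/40}$. Write $q_h:=Q_h(B^{t-h})$, which is a function of $U$. As $\kappa_s\in L^{8/3}$, H\"older's inequality gives
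\begin{equation}\label{e:G1}
\Big\|\Gamma_t-\sum_{h=1}^{t-1}\kappa_{t-h}q_h\Big\|\le C.
\end{equation}

\paragraph{Step 4: the skewness averages out.} Let $\bar\kappa:=\E[\kappa_s]$. Divide $\{1,\ldots,t-1\}$ into the blocks $J_n:=\{h<t:n^2\le h<(n+1)^2\}$, each of size at most $3n$. The variable $B^s(m)-B^{s'}(m)$ is Gaussian with standard deviation at most $2|s-s'|^{1/2}$. Therefore $\|Q_h(B^s)-Q_h(B^{s'})\|_8\le C|s-s'|^{1/2}h^{-3/2}$. Together with \eqref{e:Q}, this gives
\[
\|q_h-q_{n^2}\|_8\le Cn^{-5/2}\quad(h\in J_n),\qquad\|q_{n^2}\|_{10}\le Cn^{-2}.
\]
The block sum $\sum_{h\in J_n}(\kappa_{t-h}-\bar\kappa)$ has $L^2$ norm at most $Cn^{1-\delta/2}$, by Assumption \ref{a:dep}(ii), and $L^{8/3}$ norm at most $Cn$. By interpolation, its $L^{5/2}$ norm is at most $Cn^{1-\delta/10}$. H\"older's inequality now gives
\begin{equation}\label{e:G2}
\Big\|\sum_{h=1}^{t-1}(\kappa_{t-h}-\bar\kappa)q_h\Big\|\le C\sum_{n\ge1}(n^{-3/2}+n^{-1-\delta/10})\le C.
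\end{equation}

By \eqref{e:N}, \eqref{e:G1} and \eqref{e:G2}, $N_t-M_t$ is within $C$ in $L^2$ of $P_0(t)+\bar\kappa\sum_hq_h$, which is a function of $U$. Since $\E[M_t\mid U]=0$, it follows that $\|R_t-M_t\|\le C$. Equations \eqref{e:M} and \eqref{e:red} complete the proof. $\Box$

\section{Proofs of Results for Recursive Systems}

\subsection{Proof of Theorem \ref{t:rec}}

Use primes for quantities computed along $W'$ with the same $U$. Then $2\|R_t\|^2=\|N_t-N_t'\|^2$. In a recursive system, let $\mathcal{K}_s$ be generated by the initial history, $W_{1:s}$, $W'_{1:s}$ and $U_{1:s}$. Given $(\mathcal{K}_{s-1},W_s,W'_s)$, the variables $e_s$ and $e'_s$ have the centered laws $\nu_s(W_s)$ and $\nu'_s(W'_s)$. Hence
\begin{equation}\label{e:rec}
\|R_t\|^2=\frac12\sum_{s=1}^t\|e_s-e_s'\|^2=\sigma^2t-\sum_{s=1}^t\E[e_se_s'].
\end{equation}

For (i), $\|e_s-e'_s\|^2$ is at least the expected squared Wasserstein distance between $\nu_s(W_s)$ and $\nu'_s(W'_s)$. That expectation is unchanged if $W_s$ is replaced by a third independent copy. The triangle inequality therefore gives $d^2\le4\|e_s-e'_s\|^2$. Apply \eqref{e:rec} and \eqref{e:red}.

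For (ii), the upper bound follows from $\|R_t\|\le\|N_t\|=\sigma\sqrt t$. To attain it, choose a set $E$ with $0<P(W_t\in E)<1$. Let $U_s$ be an array of independent uniforms indexed by $\{0,1\}^s$. Draw $X_s(w_{1:s})$ from its conditional law given the history and $w_s$, using the entry indexed by $(1\{w_r\in E\})_{r\le s}$. This system is recursive and compatible. When the indices for $W$ and $W'$ differ, $e_s$ and $e'_s$ are conditionally independent. The indices agree with probability $\rho^s$ for some $\rho<1$. So $|\E[e_se'_s]|\le\|e_s\|_4^2\rho^{s/2}$, and \eqref{e:rec} gives $\|R_t\|^2=\sigma^2t+O(1)$. $\Box$

\end{document}
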